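# The Price of Uncertain Random Effects in Area-level Models: Exact Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Fay–Herriot model with uncertain random effects, each of $m$ areas has a normal random effect with probability $p$ and none otherwise. At a fixed regular parameter value, estimating the hyperparameters adds a term of order $1/m$ to the mean squared error. We show that no estimator achieves this order uniformly, and we find the exact cost. If the random effect variance may exceed the smallest sampling variance $D$, the minimax excess mean squared error per area is asymptotically $D\log m\,\log\log\log m/m$. Among estimators that keep a mean squared error of order $1/m$ when there are no random effects, it is $D\log m\,\log\log m/m$. Both constants are attained by combining the empirical uncertain Bayes (EUB) estimator with a likelihood ratio pretest. The EUB estimator alone has the optimal worst-case order, but loses the order $1/m$ when random effects are absent. Hierarchical Bayes estimators with a beta prior on $p$ have worst-case excess error of order at least $(\log m)^2/m$. A lower bound is also given for the Poisson-gamma model.

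## 1. Introduction

Small area estimation improves noisy direct estimates by linking the areas through a model. The standard area-level model, due to Fay and Herriot (1979), adds a normal random effect to a regression mean in every area. Datta, Hall and Mandal (2011) observed that much is gained by dropping these effects when a test finds no need for them, since the synthetic estimator then has mean squared error (MSE) of order $1/m$. Datta and Mandal (2015) let the choice vary between areas:
$$
y_i=\mu_i+e_i,\qquad \mu_i=x_i^\top\beta+s_iv_i,\qquad i=1,\dots,m. \tag{1}
$$
Here $e_i\sim N(0,D_i)$ with known $D_i$, $v_i\sim N(0,A)$ and $s_i\sim{\rm Bernoulli}(p)$, all independent. They analysed (1) by hierarchical Bayes (HB) methods.

Sugasawa, Kubokawa and Ogasawara (2017) extended the model to count data and estimated the hyperparameters by maximum likelihood. They called the result the empirical uncertain Bayes (EUB) estimator. At a fixed interior parameter value, they showed that hyperparameter estimation contributes $O_p(1/m)$ to its conditional MSE.

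The purpose of (1), however, is to cover the case in which few areas, or none, need a random effect. An expansion at a fixed interior point does not describe this case. Three questions remain. How much does it cost not to know whether random effects are present? Can one estimator be optimal under (1) and also match the synthetic estimator when they are absent? Is the empirical or the hierarchical approach more accurate?

We answer these questions for model (1), with exact constants for the first two. The criterion is the regret, the total MSE in excess of that of the Bayes estimator. The minimax regret is asymptotically $D\log m\,\log\log\log m$, although the prior has only two unknown parameters besides $\beta$. Matching the synthetic estimator raises it to $D\log m\,\log\log m$. Maximum likelihood has the optimal order, and HB with a beta prior does not.

Logarithmic regret is known for nonparametric classes of priors. Jiang and Zhang (2009) gave polylogarithmic upper bounds, and Polyanskiy and Wu (2021) proved a lower bound of order $(\log m)^2$ for subgaussian priors. Chen and Wu (2026) obtained inequalities of sharp order between regret and Hellinger distance. These results do not determine the regret in (1). Empirical Bayes estimation with a point mass in the prior was studied by George and Foster (2000) and Johnstone and Silverman (2004). The latter paper bounds the order of the risk over sparse vectors, which is a coarser quantity than the regret.

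The closest technical work concerns testing in mixtures. Hartigan (1985) found that many nearly orthogonal alternatives can make the likelihood ratio diverge; see also Liu, Pasarica and Shao (2003) for gamma mixtures and Azaïs, Gassiat and Mercadier (2006). The Fisher information for $p$ at $p=0$ is infinite when $A\ge D$ (Li, Chen and Marriott, 2009). The same threshold appears in the detection boundaries of Cai, Jeng and Jin (2011) and Arias-Castro and Huang (2020). Our lower bound combines the single-spike idea of sparse estimation (Donoho, Johnstone, Hoch and Stern, 1992) with a constrained risk argument in the manner of Brown and Low (1996).

Section 2 defines the regret and the estimators. Section 3 gives the minimax results. Section 4 treats the EUB and HB estimators and the Poisson-gamma model, and Section 5 concludes. The proofs are in the Appendix.

## 2. Uncertain Bayes Methods and Their Regret

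### 2.1 Model setup and regret

Let $\phi=(\beta,p,A)$ range over $\Phi=\mathbb R^q\times[0,1]\times[0,\bar A]$, where $0<\bar A<\infty$ is fixed. The marginal density $f_{i,\phi}$ of $y_i$ is that of
$$
p\,N(x_i^\top\beta,A+D_i)+(1-p)\,N(x_i^\top\beta,D_i).
$$
With $r_i=P(s_i=1\mid y_i;\phi)$, the uncertain Bayes estimator is
$$
\tilde\mu_i(\phi)=E[\mu_i\mid y_i;\phi]=x_i^\top\beta+\frac{r_iA}{A+D_i}(y_i-x_i^\top\beta).
$$
The regret of an estimator $\hat\mu$ based on $y_1,\dots,y_m$ is
$$
{\rm Reg}(\hat\mu,\phi)=\sum_{i=1}^m\big\{E(\hat\mu_i-\mu_i)^2-E(\tilde\mu_i-\mu_i)^2\big\}=\sum_{i=1}^mE(\hat\mu_i-\tilde\mu_i)^2 .
$$
The $i$th summand is the expectation of the estimation term in the conditional MSE decomposition of Sugasawa et al. (2017). An excess MSE of order $1/m$ per area corresponds to bounded regret. We study
$$
R_{\max}(\hat\mu)=\sup_{\phi\in\Phi}{\rm Reg}(\hat\mu,\phi),\qquad R_0(\hat\mu)=\sup_\beta{\rm Reg}\big(\hat\mu,(\beta,0,0)\big).
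$$
Thus $R_0$ is the total MSE when there are no random effects. The following conditions are assumed for model (1) throughout.

**Assumption 1.**

(i) The dimension $q$ is fixed, the $x_i$ are uniformly bounded, and the smallest eigenvalue of $m^{-1}\sum_ix_ix_i^\top$ is bounded away from zero.

(ii) The $D_i$ belong to a fixed finite subset of $(0,\infty)$ with smallest element $D$. The fraction of areas with $D_i=D$ is bounded away from zero.

Condition (ii) holds, for example, when $D_i$ is inversely proportional to a bounded sample size and the largest size occurs in a positive fraction of areas. We write
$$
L=\log m,\qquad L_2=\log\log m,\qquad L_3=\log\log\log m .
$$

### 2.2 Maximum likelihood and pretest estimators

Let $\ell(\phi)=\sum_i\log f_{i,\phi}(y_i)$, and let $\hat\phi$ be a global maximizer of $\ell$ over $\Phi$. The EUB estimator is $\hat\mu^{\rm EUB}=\tilde\mu(\hat\phi)$.

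Let $\hat\beta_0$ be the weighted least squares estimator, which maximizes $\ell(\beta,0,0)$. Without random effects, the synthetic estimator $x_i^\top\hat\beta_0$ has total MSE
$$
\tau_m=\sum_ix_i^\top\Big(\sum_jx_jx_j^\top/D_j\Big)^{-1}x_i=O(1).
$$
Put $\Lambda=\ell(\hat\phi)-\ell(\hat\beta_0,0,0)$. The pretest EUB estimator with threshold $\lambda$ is
$$
\hat\mu_i^\lambda=\begin{cases}\tilde\mu_i(\hat\phi),&\Lambda\ge\lambda,\\ x_i^\top\hat\beta_0,&\Lambda<\lambda.\end{cases}
$$
This applies the idea of Datta et al. (2011) to the EUB estimator, with a threshold that will grow with $m$.

## 3. Minimax Regret

### 3.1 Exact asymptotics

Our main result is the following.

**Theorem 1.** *Let $\bar A>D$.*

*(a) With the infimum taken over all estimators,*
$$
\inf_{\hat\mu}R_{\max}(\hat\mu)=\{1+o(1)\}\,D\log m\,\log\log\log m .
$$

*(b) For each fixed $\alpha\in[0,1)$,*
$$
\inf\big\{R_{\max}(\hat\mu):R_0(\hat\mu)\le\tau_m+(\log m)^\alpha\big\}=\{1-\alpha+o(1)\}\,D\log m\,\log\log m .
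$$

In particular, no estimator with $R_0=O(1)$ has the minimax order.

An informal explanation is as follows. When $A$ is slightly above $D$ and $p$ is barely detectable, the information about $p$ comes from areas with squared residuals just below $2DL$. In these areas, ignoring the random effects costs $DL$ in regret per unit of Kullback–Leibler divergence. As $A-D$ moves through different scales, the informative residuals occupy about $L_2$ nearly disjoint bands. An alternative can hide among these bands until its divergence reaches $\log L_2=L_3$. A false alarm costs about $L$, so keeping $R_0$ bounded requires a false alarm probability of about $1/L$. An alternative can then hide until its divergence reaches $L_2$.

### 3.2 Upper and lower bounds

Theorem 1 follows from two results, proved in A4 and A5 of the Appendix.

**Theorem 2.** *Fix $\gamma>0$ and let $(1+\gamma)L_3\le\lambda\le L$. Then*
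$$
R_{\max}(\hat\mu^\lambda)\le\{1+o(1)\}DL\lambda .
$$
*If $\lambda=aL_2$ with fixed $a>0$, then also $R_0(\hat\mu^\lambda)\le\tau_m+L^{1-a+o(1)}$.*

**Theorem 3.** *Let $\bar A>D$ and $L_3\le\lambda\le L_2$. Every sequence of estimators with $R_0(\hat\mu)\le LL_2\,e^{-\{1-o(1)\}\lambda}$ satisfies*
$$
R_{\max}(\hat\mu)\ge\{1-o(1)\}DL\lambda .
$$

For the upper bound in Theorem 1(a), take $\lambda=(1+\gamma)L_3$ in Theorem 2 and let $\gamma\downarrow0$. For the lower bound, either $R_0\ge DLL_3$, which suffices because $R_{\max}\ge R_0$, or Theorem 3 applies with $\lambda=L_3$. For part (b), use Theorem 2 with $a\downarrow1-\alpha$ and Theorem 3 with $\lambda=(1-\alpha)L_2$.

Letting $a\downarrow1$ slowly gives $R_0=\tau_m+o(1)$ together with $R_{\max}=\{1+o(1)\}DLL_2$. Hence matching the synthetic estimator exactly costs asymptotically no more than matching its order.

## 4. Risk Evaluation of Existing Methods

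### 4.1 The EUB estimator

The behaviour of the EUB estimator changes at $\bar A=D$.

**Theorem 4.** *If $\bar A<D$, then $R_{\max}(\hat\mu^{\rm EUB})=O(1)$. If $\bar A>D$, there is a constant $C$ such that, for large $m$,*
$$
L\,L_2^{-C}\le R_0(\hat\mu^{\rm EUB})\le R_{\max}(\hat\mu^{\rm EUB})\le C\,LL_3 .
$$

For $\bar A>D$, the EUB estimator therefore has the minimax order. However, its average MSE without random effects is $(\log m)^{1+o(1)}/m$. The ordinary Fay–Herriot estimator with a moment estimate of $A$ has order $1/m$ in that case. A pretest with $\lambda=aL_2$, $a>1$, removes this defect.

### 4.2 Hierarchical Bayes estimators

Following Datta and Mandal (2015), give $\beta$ a flat prior and let $p\sim{\rm Beta}(a_1,a_2)$. Independently, let $A$ have a positive density on $(0,\bar A]$ with $E[A^{-a_1}]<\infty$, such as a truncated inverse gamma density. These priors do not depend on $m$. Let $\hat\mu^{\rm HB}$ be the posterior mean.

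**Theorem 5.** *If $\bar A>D$, there is $c>0$ such that $R_{\max}(\hat\mu^{\rm HB})\ge c(\log m)^2$ for large $m$.*

The worst-case regret of HB thus exceeds that of EUB by a factor of order at least $L/L_3$. Sugasawa et al. (2017) chose the empirical approach for its computational and practical simplicity. Theorems 4 and 5 show that it also has an advantage in risk.

### 4.3 The Poisson-gamma model

Unbounded regret also occurs with count data. Let $z_i\mid\mu_i\sim{\rm Po}(n\mu_i)$ independently. Let $\mu_i=\mu$ with probability $1-p$, and otherwise let $\mu_i$ be gamma with shape $\nu\mu$ and rate $\nu$. Regret is defined as before.

**Theorem 6.** *Fix $n,\nu>0$. Let $p$ range over $[0,1]$ and $\mu$ over a nondegenerate interval in $(0,\infty)$. Then the minimax regret is at least $c(L/L_2)^2$ for some $c>0$ and all large $m$.*

This is the order that Polyanskiy and Wu (2021) found for the class of all priors on a bounded interval.

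## 5. Concluding Remarks

We have found the exact asymptotic minimax regret in the Fay–Herriot model with uncertain random effects, and the exact trade-off between worst-case regret and accuracy without random effects. One family of pretest estimators attains both.

The upper bounds use a finite $\bar A$ and Assumption 1(ii), and the exact rate at $\bar A=D$ is not determined. For the Poisson-gamma model we have only a lower bound, and the binomial-beta model is not treated. Since $L_2$ and $L_3$ grow very slowly, the thresholds are asymptotic prescriptions and would need calibration at practical values of $m$.

## Appendix

### A1. Notation and preliminary estimates

Rescale so that $D=1$. Mark the true parameter with an asterisk, and translate the data so that $\beta^*=0$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants that do not depend on $m$ or on the parameters. All $o(\cdot)$ terms are uniform in the parameters, and $m$ is large.

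Let $f_0$ be the standard normal density and let $t=y^2/2$. Under $f_0$, the variable $t$ has law $\Gamma(dt)=(\pi t)^{-1/2}e^{-t}dt$. Write $\langle F\rangle=\int F\,d\Gamma$. Put $\bar B=\bar A/(1+\bar A)$, and for $(u,B)\in[0,\bar B]^2$ define
$$
w(t)=u\int_0^te^{Bs}ds,\qquad f_w=Z(1+w)f_0,\qquad Z=\frac1{1+\langle w\rangle},\qquad \delta_w(y)=\frac{y\,w'(t)}{1+w(t)} .
$$
Then $w'=Bw+u\le\bar B(1+w)$, $\langle w\rangle\lesssim u$ and $Z\asymp1$.

If $D_i=1$, the residual $y_i-x_i^\top\beta$ has density $f_w$ and $\tilde\mu_i=x_i^\top\beta+\delta_w(y_i-x_i^\top\beta)$, where
$$
B=\frac A{1+A},\qquad u=\frac{pB\sqrt{1-B}}{1-p+p\sqrt{1-B}} .
$$
As $p$ runs over $[0,1]$, $u$ runs over $[0,B]$. If $D_i=d$, the same formulas hold after division by $\sqrt d$, with $A/d$ in place of $A$. We denote the resulting quantities by $w^d$, $B^d=A/(d+A)$ and $u^d\asymp u\asymp pA$. Set $t_i=y_i^2/(2D_i)$, and let $f_i^0$ be the $N(0,D_i)$ density.

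Let $h(f,g)=\|\sqrt f-\sqrt g\|_2$, and define
$$
H(w,w^*)^2=\Big\langle\frac{(w-w^*)^2}{1+w+w^*}\Big\rangle,\qquad H(w)=H(w,0),\qquad \rho(\phi)^2=m\{|\beta|^2+h(f_w,f_{w^*})^2\}.
$$
For $u>0$, let $Q_w$ be the probability measure proportional to $w^2(1+w)^{-1}d\Gamma$, and put
$$
\varepsilon=B-\tfrac12,\qquad T=\frac{\log(1/u)}B,\qquad \sigma=1+\min(T,1/|\varepsilon|),\qquad t_w=\begin{cases}T,&B>1/2,\\0,&B\le1/2.\end{cases}
$$
The next lemma shows that $Q_w$ is located at $t_w$ and has width $\sigma$.

**Lemma 1.** *There is $\kappa>0$ such that the following hold uniformly for $u>0$.*

*(a) $H(w)^2\asymp u^2\sigma^{1/2}$ if $B\le1/2$, and $H(w)^2\asymp\sigma T^{-1/2}e^{-T}$ if $B>1/2$. In both cases $u^2\sigma^{1/2}\lesssim H(w)^2\lesssim u$.*

*(b) $\int(1+w)^\kappa e^{\kappa|t-t_w|/\sigma}dQ_w\lesssim1$.*

*(c) $Q_w(I)\lesssim(|I|/\sigma)^{1/2}$ for every interval $I$.*

*(d) On some interval $J$ of length $\sigma$, we have $|t-t_w|\lesssim\sigma$, $w\lesssim1$ and $dQ_w/dt\gtrsim1/\sigma$.*

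*Proof.* If $B<1/4$, then $\sigma\le5$ and $ut\le w\le ute^{t/4}$, which gives all the claims.

If $B\ge1/4$, then $T\gtrsim1$ and $w\asymp e^{B(t-T)}$ for $t\ge1$. Hence, for $t\ge1$,
$$
H(w)^2\frac{dQ_w}{dt}\asymp t^{-1/2}e^{-T}\times\begin{cases}e^{2\varepsilon(t-T)},&t\le T,\\ e^{-(1-B)(t-T)},&t>T.\end{cases} \tag{2}
$$
The upper bound in (2) also holds for $t<1$. Integration, with $e^{-T}=u^2e^{2\varepsilon T}$, gives the two orders in (a) and the common lower bound. Also $H(w)^2\le\langle w\rangle\lesssim u$.

For (b), use (2), the bound $1/\sigma\le1/T+|\varepsilon|$ on $[0,T]$, and the exponential decay beyond $T$. For (c), (2) gives $dQ_w/dt\lesssim\sigma^{-1}+(\sigma t)^{-1/2}$. For (d), take $J=[1,1+\sigma]$ if $B\le1/2$, and $J=[T+2-\sigma,T+2]$ otherwise. ∎

**Lemma 2.** *(a) We have $h(f_w,f_{w^*})\asymp H(w,w^*)$ and $|u-u^*|+|uB-u^*B^*|\lesssim H(w,w^*)$. For parameters in $\Phi$, also $H(w^d,w^{*d})\lesssim H(w,w^*)$.*

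*(b) There is a random variable $W\ge0$, each of whose moments is uniformly bounded, such that for all $\phi\in\Phi$ simultaneously,*
$$
\|\tilde\mu(\phi)-\tilde\mu(\phi^*)\|^2\lesssim L\rho(\phi)^2+W(L+m|\beta|^2).
$$

*Proof.* Every linear combination $F$ of $1,w,w^*$ solves $F'''=(B+B^*)F''-BB^*F'$. Let $I_j=[j,j+1)$. Translation invariance, and compactness in $(B,B^*)$ and the normalized initial values, give
$$
\sup_{I_j}(|F|+|F'|+|F''|)^2\lesssim\int_{I_j}F^2dt\lesssim\frac{\langle F^21_{I_j}\rangle}{\Gamma(I_j)} . \tag{3}
$$

(a) The $L^2(\Gamma)$ distance between $\sqrt{1+w}$ and $\sqrt{1+w^*}$ is of order $H(w,w^*)$. Normalizing these two vectors gives $h\lesssim H$. Applying (3) at $t=0$ to $Z(1+w)-Z^*(1+w^*)$ gives $|Z-Z^*|\lesssim h$, and hence $H\lesssim h$. The second claim is (3) at $t=0$ for $w-w^*$. The third holds because convolution with $N(0,d-1)$ does not increase $h$.

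(b) Put $F=w-w^*$. Since $w'\le1+w$, and likewise for $w^*$,
$$
|\delta_w-\delta_{w^*}|\lesssim|y|\,\frac{|F|+|F'|}{1+w+w^*} . \tag{4}
$$
Let $H_j^2$ be the contribution of $I_j$ to $H(w,w^*)^2$, and let $\pi_j=\langle(1+w^*)1_{I_j}\rangle$. The functions $1+w$ and $1+w^*$ vary by a factor of at most $e$ on $I_j$. Thus (3) and (4) give
$$
|\delta_w-\delta_{w^*}|^2\lesssim(j+1)\min(1,H_j^2/\pi_j),\qquad t\in I_j .
$$
Let $N_j$ count the areas with $D_i=1$ and $t_i\in I_j$. When $\beta=0$, the loss in the areas with $D_i=1$ is at most a constant times
$$
LmH(w,w^*)^2+L\sum_j(N_j-2m\pi_j)_++\sum_{j>2L/(1-\bar B)}(j+1)N_j .
$$
Here $N_j$ is binomial with mean at most $m\pi_j$, and $\pi_{j+1}\le e^{-(1-\bar B)}\pi_j$. For each integer $k\ge1$,
$$
\|(N_j-2m\pi_j)_+\|_k\lesssim\min\{(m\pi_j)^{1/k},(m\pi_j)^{-1}\},
$$
and $\|N_j\|_k\lesssim(m\pi_j)^{1/k}$ when $m\pi_j\le1$. Both random sums therefore have bounded moments. The finitely many other variances are handled in the same way, using (a).

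Finally, $|\delta_w(y)|\le|y|$ and $|\delta_w'(y)|\lesssim1+y^2$. Moving $\beta$ away from zero therefore changes $\tilde\mu_i$ by $O\{|\beta|(1+y_i^2)\}$. Take $W$ to be $m^{-1}\sum_i(1+y_i^4)$ plus the random sums above. ∎

### A2. Covering the parameter space

We bound likelihood ratios by a local covering argument, in the tradition of Wong and Shen (1995). A holomorphic parametrization takes the place of chaining.

Call $\mathcal C\subset\Phi$ an *$\eta$-cell* if there are probability densities $g_i$ and functions $f_{i,z}(y)$ with the following properties. The $f_{i,z}$ are holomorphic in $z$ near the polydisc $\{\max_j|z_j|\le2\}\subset\mathbb C^{q+2}$. Each $\phi\in\mathcal C$ has $(f_{i,\phi})_i=(f_{i,z})_i$ for some $z$ with $\max_j|z_j|\le1$. On the whole polydisc,
$$
\int f_{i,z}=1,\qquad\int\frac{|f_{i,z}-g_i|^2}{g_i}\lesssim\frac{\eta^2}m . \tag{5}
$$

Let $\bar\sigma(B)=\min(L,1/|B-1/2|)$. Divide $[0,\bar B]$ into intervals, called *strips*, of length comparable to $c_0/\bar\sigma(B)$, where $c_0$ is a small constant. Their number $N$ is $O(L_2)$, and is $O(1)$ if $\bar A<1$.

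**Lemma 3.** *Let $R\ge1$ and $0<\eta\le1$. The part of the ball $\{\rho\le R\}$ with $B$ in a given strip is a union of $O\{(R/\eta)^{q+4}\}$ $\eta$-cells. There is a constant $C_1$ such that, if $\sqrt mH(w^*)\ge C_1R$, the same holds for the whole ball.*

*Proof. Step 1: coordinates.* Fix a base function $w_c\ne0$, with associated quantities $u_c,B_c,\sigma_c,t_c,J_c$ and $H_c=H(w_c)$. Put $\kappa_0=\min(\kappa,1-\bar B)/20$ and
$$
w_{a,b}(t)=au_c\int_0^t\exp\{B_cs+b(s-t_c)/\sigma_c\}ds,\qquad\omega(t)=e^{2\kappa_0|t-t_c|/\sigma_c}.
$$
Every $w$ equals $w_{a,b}$ for some $a\ge0$ and $b=\sigma_c(B-B_c)$. For bounded complex $a,a'$ and $|b|,|b'|\le\kappa_0$,
$$
|w_{a,b}|\lesssim|a|w_c\omega,\qquad|w_{a,b}-w_{a',b'}|\lesssim(|a-a'|+|b-b'|)w_c\omega . \tag{6}
$$
For real $a\ge0$ and real $b$ in this range, also $w_{a,b}\gtrsim aw_c/\omega$. These bounds are immediate if $t_c=0$. Otherwise $B_c>1/2$, and they follow from $|s-t_c|\le|t-t_c|+(t-s)$, because the weight $e^{B_cs}$ decays in $t-s$ at rate at least $1/2$.

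*Step 2: cells.* Consider a square in the $(a,b)$ plane with side $r$ and centre $(a_0,b_0)$ such that
$$
r/2\le a_0\lesssim1,\qquad|b_0|+r<\kappa_0,\qquad\frac{r^2H_c^2}{\min(a_0,1)}\lesssim\frac{\eta^2}m . \tag{7}
$$
We claim that the parameters in its product with a $\beta$-cube of side $\eta/\sqrt m$ form an $\eta$-cell. Let $z$ be the affine coordinates that map this box to $[-1,1]^{q+2}$. Let $g_i$ be the density at its centre, and put $w_0=w_{a_0,b_0}$.

First let $D_i=1$, and let $w=w_{a,b}$ correspond to a point of the polydisc. By Step 1 and Lemma 1(b),
$$
\Big\langle\frac{|w-w_0|^2}{1+w_0}\Big\rangle\lesssim\frac{r^2H_c^2}{\min(a_0,1)}\int\omega^3dQ_{w_c}\lesssim\frac{\eta^2}m .
$$
In particular $|\langle w-w_0\rangle|\lesssim\eta/\sqrt m$. Hence the normalizing constant is holomorphic, and (5) holds when $\beta$ is at the centre of its cube.

By (6), $|w|\lesssim1$ on $[0,t_c]$. Step 1 and the identity $w'=Bw+w'(0)$ then give
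$$
|w|+|w'|\lesssim(1+w_0)e^{4\kappa_0t},\qquad1+w_0\lesssim e^{(\bar B+2\kappa_0)t}.
$$
Since $w'$ is an exponential, for complex $|\zeta|\le1$ we obtain
$$
|f_w(y-\zeta)-f_w(y)|\lesssim|\zeta|e^{C|y|+4\kappa_0t}f_{w_0}(y).
$$
As $10\kappa_0<1-\bar B$, this proves the inequality in (5) for complex $\beta$. The integral remains one by analytic continuation. If $D_i>1$, convolve $f_{i,z}$ and $g_i$ with $N(0,D_i-1)$. This preserves (5) by the Cauchy–Schwarz inequality.

*Step 3: the case $\sqrt mH(w^*)\ge C_1R$.* Take $w_c=w^*$, with $C_1$ large. For $w$ in the ball, let $G=\log(w/w_c)$. On $J_c$,
$$
\frac{(w-w_c)^2}{1+w+w_c}\gtrsim w_c^2\min(1,G^2).
$$
By Lemma 1(d), the average of $\min(1,G^2)$ over $J_c$ is therefore $O\{R^2/(mH_c^2)\}$.

We have $(\log w)'=B/(1-e^{-Bt})$, whose derivative in $B$ lies in $[1/2,1]$. So $G'$ lies between $(B-B_c)/2$ and $B-B_c$. It follows that $|b|\le4\sup_{J_c}|G|$, and that $|G|$ is at least half its supremum on one eighth of $J_c$. Consequently
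$$
|b|+\sup_{J_c}|G|\lesssim R/(\sqrt mH_c).
$$
By (6), $e^G=a\{1+O(|b|)\}$ on $J_c$, so $|a-1|$ obeys the same bound. This region is covered by $O\{(R/\eta)^2\}$ squares of side $c\eta/(\sqrt mH_c)$, which satisfy (7).

*Step 4: the remaining case.* Now $H(w)\le h_0:=CR/\sqrt m$ throughout the ball. Choose $B_c$ in the strip, and let $u_c$ be the largest $u\le\bar B$ for which $H\le h_0$. Then $H_c\asymp\min(h_0,1)$, and $\sigma_c\lesssim\bar\sigma(B_c)$ by Lemma 1(a). For small $c_0$, we thus have $|b|\le\kappa_0/2$ on the strip.

On $J_c$ we have $w\gtrsim aw_c$. For large $a$ this gives $H(w)^2\gtrsim aH_c^2$, so $a\lesssim1$. Tile the resulting rectangle by $O\{(R/\eta)^4\}$ squares of side $c\eta^2/R^2$. These satisfy (7).

In both cases, $O\{(R/\eta)^q\}$ cubes cover the range of $\beta$. ∎

If $F$ is holomorphic and $s>0$, then $|F|^s$ is at most its average over any polydisc centred at the given point. Apply this to $\prod_if_{i,z}(y_i)$ and use Fubini's theorem. For any cell and any functions $\xi_i\ge0$,
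$$
\int\sup_{\phi\in\mathcal C}\prod_if_{i,\phi}(y_i)^s\xi_i(y_i)\,dy\lesssim\sup_z\prod_i\int|f_{i,z}|^s\xi_i . \tag{8}
$$
We also use the elementary inequality
$$
|f_{i,z}|\le{\rm Re}\,f_{i,z}+\frac{|f_{i,z}-g_i|^2}{2g_i}. \tag{9}
$$
By (5), it gives $\int|f_{i,z}|\le1+C/m$.

**Lemma 4.** *For $R\ge1$,*
$$
P\{\ell(\phi)-\ell(\phi^*)\ge-c\rho(\phi)^2\text{ for some }\phi\text{ with }\rho(\phi)\ge R\}\lesssim Ne^{-cR^2}.
$$
*Hence $\hat\rho=\rho(\hat\phi)$ satisfies $\|\hat\rho^2\|_k\lesssim1+\log N\lesssim L_3$ for every fixed $k$.*

*Proof.* Let $h_i=h(f_{i,\phi},f_{i,\phi^*})$, and first let $\beta$ be bounded. Comparing the probabilities of $\{y_i\le x_i^\top\beta\}$ gives $h_i\gtrsim|x_i^\top\beta|$. For $D_i=1$, the triangle inequality gives $h(f_w,f_{w^*})\le h_i+C|x_i^\top\beta|$. By Assumption 1, $\sum_ih_i^2\gtrsim\rho(\phi)^2$.

If $\phi$ belongs to a cell $\mathcal C$, then (5) and (9) give
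$$
\int\sqrt{|f_{i,z}|f_{i,\phi^*}}\le1+C/m-h_i^2/4 .
$$
Markov's inequality and (8), with $s=1/2$ and $\xi_i=f_{i,\phi^*}^{1/2}$, now yield
$$
P\Big\{\sup_{\mathcal C}\ell-\ell(\phi^*)\ge-x\Big\}\lesssim\exp\{x/2-c\rho(\phi)^2\}. \tag{10}
$$
For $\rho^2\le Cm$, sum (10) over the cells of Lemma 3, with $\eta=1$, in dyadic shells.

For $\rho^2>Cm$ with $C$ large, the Gaussian bounds on the densities give
$$
\ell(\phi)-\ell(\phi^*)\le C'\Big(m+\sum_iy_i^2\Big)-c\rho(\phi)^2 .
$$
Since $P(\sum_iy_i^2>x)\le e^{-cx}$ for $x\ge C'm$, the claim follows. ∎

### A3. Regret and Kullback–Leibler divergence

In this subsection $w$ denotes the true function and $H=H(w)$. Let $S=\ell(\phi^*)-\ell(0,0,0)$ and $K=ES$. Part (c) below is the source of the sharp constant.

**Lemma 5.** *(a) $K\asymp mH^2$ and ${\rm Var}(S)\lesssim K$.*

*(b) If $1\le mH^2\le L^2$ and $\varepsilon>-L^{-1/2}$, then $T=\{1+o(1)\}L$, $u=o(H)$, and $H(w^d)=o(H)$ for each $d>1$.*

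*(c) If $mH^2\le L^2$, then $E\|\tilde\mu(\phi^*)\|^2\le\{1+o(1)\}LK+O(L)$.*

*Proof.* (a) With $\Psi(w)=(1+w)\log(1+w)-w$,
$$
{\rm KL}(f_w\|f_0)=Z\{\langle\Psi(w)\rangle-\Psi(\langle w\rangle)\}. \tag{11}
$$
By Lemma 1(b), both $\langle\Psi(w)\rangle$ and $\langle(1+w)\log^2(1+w)\rangle$ are $O(H^2)$. Combine this with ${\rm KL}\ge h^2$ and Lemma 2(a).

(b) Lemma 1(a) gives $\log(1/u)\asymp L$ and $\log H^2=-\min(2B,1)T+O(L_2)$. This proves the claim about $T$.

If $|\varepsilon|\le L^{-1/2}$, then $\sigma\to\infty$ and $B^d\le1/2-c$. Hence $H(w^d)^2\lesssim u^2=o(H^2)$.

If $\varepsilon>L^{-1/2}$, then $H^2\gtrsim L^{-1/2}u^{1/B}$ and $H(w^d)^2\lesssim L^{1/2}u^{\min(2,1/B^d)}$. Both $2$ and $1/B^d$ exceed $1/B$ by at least $cL^{-1/2}$. So $u^2/H^2$ and $H(w^d)^2/H^2$ are $O(Le^{-c\sqrt L})$.

(c) Integration by parts gives $\langle tF'\rangle=\langle(t-\frac12)F\rangle$. Apply this first to $F=w'\log(1+w)$, using $w''=Bw'$, and then to $F=\Psi(w)$. We obtain
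$$
\mathcal I(w):=\int\delta_w^2f_w=2Z\Big\langle\frac{tw'^2}{1+w}\Big\rangle\le2(1-B)Z\langle t\Psi(w)\rangle . \tag{12}
$$
By Lemma 1, it follows that
$$
\mathcal I(w)\lesssim(t_w+\sigma)H^2\lesssim\{1+\log(1/u)\}H^2\lesssim\{1+\log_+(1/H)\}H^2 . \tag{13}
$$
The same bounds hold for each $w^d$.

If $mH^2\le1$, then (13) gives a total of $O(L)$. If $\varepsilon\le-L^{-1/2}$, every variance group has $t_w=0$ and $\sigma\lesssim L^{1/2}$, so the total is $O(L^{1/2}K)$.

Otherwise (b) applies. By (13), the areas with $D_i>1$ contribute $o(LK)$. For the other areas, use $t\le T+C\{1+\log(1+w)\}$ in (12). Together with (11), this gives
$$
\mathcal I(w)\le2(1-B)T\{{\rm KL}(f_w\|f_0)+O(u^2)\}+O(H^2)\le\{1+o(1)\}L\,{\rm KL}(f_w\|f_0).\qquad∎
$$

### A4. Proof of Theorem 2

**Step 1: when the test rejects, the fit is accurate.** We show that
$$
P(\Lambda\ge\lambda,\ \hat\rho^2>\sqrt\lambda)\to0 \tag{14}
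$$
uniformly in $\phi^*$. By Lemma 4, it suffices to consider the ball $\{\rho\le\lambda\}$. By (10), any collection of $O(\lambda^C)$ cells contributes $O(\lambda^Ce^{-c\sqrt\lambda})=o(1)$ to (14). Lemma 3 therefore settles the case $\sqrt mH(w^*)\ge C_1\lambda$.

We may now assume that $mH(w)^2\lesssim\lambda^2$ throughout the ball. Fix $k_1>4/\kappa$ and $k_2=8(k_1+5)$, and use cells with $\eta=\lambda^{-k_2}$. Only $O(\log\lambda)$ strips contain a $B$ with
$$
\lambda^{-k_2}\le\bar\sigma(B)/\bar\sigma(B^*)\le\lambda^{k_2},
$$
and their cells contribute $o(1)$. Fix a cell $\mathcal C$ in any other strip, and a point $\phi\in\mathcal C$ with components $\beta$ and $w$.

*Truncation.* Define $X$ by $\Gamma(X,\infty)=\lambda^{-k_1}/m$, and put $M=\lambda^{k_1+2}$. Since $w$ is increasing,
$$
H(w)^2\ge\Gamma(X,\infty)\,\frac{w(X)^2}{1+w(X)} .
$$
Hence $w$, $w^*$ and their versions for $d>1$ are $O(M)$ on $[0,X]$. Split according to whether $w^*\le\lambda^{k_1/2}$ and use Lemma 1(b). This gives, in every variance group,
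$$
mP(t_i>X)\lesssim\lambda^{-k_1/2}+\lambda^{2-\kappa k_1/2}\to0 .
$$
We may thus restrict to the event $\max_it_i\le X$.

*Near orthogonality.* We claim that, for every variance $d\ge1$,
$$
\langle w^dw^{*d}1_{[0,X]}\rangle\le1/m . \tag{15}
$$
Increase $u$ and $u^*$, keeping $B$ and $B^*$ fixed, until both functions have $H=C\lambda/\sqrt m$. The enlarged functions are still $O(M)$ on $[0,X]$. Their measures $Q,Q^*$ have widths $\sigma\asymp\bar\sigma(B)$ and $\sigma^*\asymp\bar\sigma(B^*)$, which differ by a factor of order at least $\lambda^{k_2}$.

Take an interval of length $\sqrt{\sigma\sigma^*}$ centred at the location of the narrower measure. By Lemma 1(c), the wider measure gives it mass $O(\lambda^{-k_2/4})$. By Lemma 1(b), the narrower measure gives its complement mass $O(\lambda^{-k_2/4})$. For $d=1$, the left side of (15) is therefore at most
$$
\frac{CM\lambda^2}m\int\sqrt{dQ\,dQ^*}\lesssim\frac{M\lambda^{2-k_2/8}}m=o(1/m).
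$$

For $d>1$, one of the two widths is large, say $\bar\sigma(B)\ge\lambda^{k_2}$. Then $B\to1/2$ and $B^d\le1/2-c$. Lemma 1(a) gives $H(w^d)^2\lesssim u^2\lesssim\lambda^{2-k_2/2}/m$. The left side of (15) is at most $CMH(w^d)H(w^{*d})=o(1/m)$, which proves the claim.

*The probability for one cell.* Put $\xi_i=(f_{i,\phi^*}/f_i^0)1(t_i\le X)$. This is an even function of $y_i$, bounded by $CM$. Let $f_i^\circ$ be $f_{i,\phi}$ with $\beta$ replaced by zero. Since $ZZ^*(1+\langle w\rangle+\langle w^*\rangle)\le1$, (15) gives
$$
\int f_i^\circ\xi_i\le1+1/m .
$$
Any density $g$ satisfies $g\le2f_i^0+2(\sqrt g-\sqrt{f_i^0})^2$. Hence
$$
\int g(\xi_i-1)^2\lesssim M^2\lambda^2/m\qquad\text{whenever }h(g,f_i^0)^2\lesssim\lambda^2/m . \tag{16}
$$
This applies to $f_i^\circ$ and to the density $g_i$ of the cell.

Let $\zeta=x_i^\top\beta$. Because $\xi_i$ is even, we may replace $f_{i,\phi}$ in $\int f_{i,\phi}\xi_i$ by the average of $f_i^\circ(y-\zeta)$ and $f_i^\circ(y+\zeta)$. This average differs from $f_i^\circ(y)$ by $O\{\zeta^2e^{C|y|}f_i^\circ(y)\}$. By (16), the Cauchy–Schwarz inequality and $\lambda\le L$,
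$$
\Big|\int(f_{i,\phi}-f_i^\circ)\xi_i\Big|=\Big|\int(f_{i,\phi}-f_i^\circ)(\xi_i-1)\Big|\lesssim M\lambda^3m^{-3/2}=o(1/m).
$$
Next, (5), (9) and (16) give
$$
\int(|f_{i,z}|-f_{i,\phi})\xi_i\le{\rm Re}\int(f_{i,z}-f_{i,\phi})(\xi_i-1)+\frac{CM\eta^2}m\lesssim\frac{M\lambda\eta}m=o(1/m).
$$
Altogether, $\int|f_{i,z}|\xi_i\le1+2/m$.

If $\Lambda\ge\lambda$, then $\prod_if_{i,\hat\phi}/f_i^0\ge e^\lambda$. By Markov's inequality and (8) with $s=1$,
$$
P\big(\Lambda\ge\lambda,\ \hat\phi\in\mathcal C,\ \max_it_i\le X\big)\lesssim e^{-\lambda}.
$$
There are $O(\lambda^CL_2)$ cells, and $\lambda^CL_2e^{-\lambda}\to0$ because $\lambda\ge(1+\gamma)L_3$. This proves (14).

By (14), Lemma 4 and the Cauchy–Schwarz inequality, $E[\hat\rho^21(\Lambda\ge\lambda)]=o(\lambda)$. Lemma 2(b) then shows that rejection contributes $o(L\lambda)$ to the regret.

**Step 2: the loss when the test accepts.** Since $E\sum_i(x_i^\top\hat\beta_0)^2=O(1)$, it suffices by Minkowski's inequality to bound $E[\|\tilde\mu(\phi^*)\|^21(\Lambda<\lambda)]$. If $K\le\lambda+\lambda^{3/4}$, Lemma 5 bounds it by $\{1+o(1)\}L\lambda$.

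Suppose that $K>\lambda+\lambda^{3/4}$. We have $\Lambda\ge S-\chi$, where $\chi=\ell(\hat\beta_0,0,0)-\ell(0,0,0)$ has bounded second moment. Chebyshev's inequality gives $P(\Lambda<\lambda)\lesssim K/(K-\lambda)^2$. Lemma 2(b) at $\phi=0$ gives $\|\tilde\mu(\phi^*)\|^2\lesssim L(K+W)$. The expectation is therefore at most
$$
CL\{K^2/(K-\lambda)^2+1\}\lesssim L\lambda^{1/2}.
$$
This proves the bound on $R_{\max}$.

**Step 3: no random effects.** Let $w^*=0$. By (8) with $s=1$ and $\xi_i=1$, each cell satisfies $P(\Lambda\ge\lambda,\hat\phi\in\mathcal C)\lesssim e^{-\lambda}$. Lemmas 3 and 4, with $R=\lambda$ and $\eta=1$, give $P(\Lambda\ge\lambda)\lesssim\lambda^CL_2e^{-\lambda}$. By Lemmas 2(b) and 4 and Hölder's inequality, for every fixed $k$,
$$
R_0(\hat\mu^\lambda)\le\tau_m+C_kLL_3\,(\lambda^CL_2e^{-\lambda})^{1-1/k}.
$$
Put $\lambda=aL_2$ and let $k$ be arbitrarily large. ∎

### A5. Proof of Theorem 3

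Fix a small $\gamma>0$. Let $M=\lfloor L_2/(4L_3)\rfloor$, and for $j=1,\dots,M$ put
$$
\varepsilon_j=L^{-1/2}L_2^{\,j}\le L^{-1/4},\qquad E_j=\{t:L_2^{-1/3}\le\varepsilon_j(L-t)\le L_2^{1/3}\}.
$$
The bands $E_j$ are disjoint. Let $P_0$ be the law with $\beta=0$ and no random effects. Let $P_j$ have $\beta=0$, $B=1/2+\varepsilon_j$, and $u$ chosen so that $K=(1-\gamma)\lambda$. This parameter lies in $\Phi$ because $\bar A>1$ and $u\to0$. Denote its function by $w_j$.

By Lemmas 1(a) and 5(a), $T=L+O(L_2)$ and $\sigma\asymp1/\varepsilon_j$. Formula (2) then gives $Q_{w_j}(E_j)\to1$. Uniformly on $E_j$, we have $t\sim L$, $w_j\le\exp(-L^{1/5})$ and $w_j'\sim w_j/2$. Also $Z\to1$. By Lemma 1(b), the complement of $E_j$ contributes $o\{H(w_j)^2\}$ to $\langle\Psi(w_j)\rangle$. Hence
$$
{\rm KL}(f_{w_j}\|f_0)\le\{\tfrac12+o(1)\}\langle w_j^21_{E_j}\rangle,\qquad\int_{t\in E_j}\delta_{w_j}^2f_{w_j}=\{\tfrac12+o(1)\}L\langle w_j^21_{E_j}\rangle .
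$$
By Lemma 5(b), the areas with $D_i>1$ contribute $o(K)$ to $K$.

Let $V_j$ and $U_j$ be the sums of $\delta_{w_j}(y_i)^2$ and of $\hat\mu_i^2$, respectively, over the areas with $D_i=1$ and $t_i\in E_j$. Under $P_j$, the last display gives
$$
EV_j\ge\{1-\gamma-o(1)\}L\lambda .
$$
The summands of $V_j$ are independent and uniformly $o(1)$, so $V_j/EV_j\to1$ in probability.

The bands are disjoint, so $\sum_jU_j\le\|\hat\mu\|^2$. Hence some $j$ satisfies
$$
P_0(U_j>\gamma^2L\lambda)\le\frac{R_0(\hat\mu)}{\gamma^2ML\lambda}\le e^{-\{1-o(1)\}\lambda},
$$
where we used $L_2/M=e^{o(\lambda)}$. For this $j$, $S=\log(dP_j/dP_0)$ has mean $(1-\gamma)\lambda$ and variance $O(\lambda)$ under $P_j$. Therefore
$$
P_j(U_j>\gamma^2L\lambda)\le P_j\{S>(1-\gamma/2)\lambda\}+e^{(1-\gamma/2)\lambda}P_0(U_j>\gamma^2L\lambda)\to0 .
$$
Under $P_j$, we have $\|\hat\mu-\tilde\mu\|\ge\sqrt{V_j}-\sqrt{U_j}$. The regret is thus at least $\{\sqrt{1-\gamma}-\gamma-o(1)\}^2L\lambda$. Let $\gamma\downarrow0$. ∎

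### A6. Proof of Theorem 4

Lemmas 2(b) and 4 give $R_{\max}(\hat\mu^{\rm EUB})\le C'LL_3$ for some $C'\ge1$. Let $\bar A>1$. If $R_0\le LL_2^{1-2C'}$ held along a subsequence, Theorem 3 with $\lambda=2C'L_3$ would contradict this bound. This proves the second assertion.

Let $\bar A<1$, so that $\bar B<1/2$. By Lemma 4, all moments of $\hat\rho$ are bounded. For $F=w-w^*$, Lemma 2(a) gives
$$
|F'|\le(|u-u^*|+u^*|B-B^*|t)e^{\bar Bt}\lesssim H(w,w^*)(1+t)e^{\bar Bt}.
$$
By (4),
$$
|\delta_w-\delta_{w^*}|^2\lesssim H(w,w^*)^2\,Y(t),\qquad Y(t)=\frac{(1+t)^5e^{2\bar Bt}}{(1+w^*)^2}.
$$
Under $f_{w^*}$, the variable $Y$ has a uniformly bounded moment of some order greater than one. The same holds for the other variances. Hölder's inequality therefore bounds the expected loss from estimating $w$ by a constant. The change in $\beta$ contributes $O\{E(W\hat\rho^2)\}=O(1)$, as in Lemma 2. ∎

### A7. Proof of Theorem 5

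Take $B^*=\bar B>1/2$ and $mH(w^*)^2=\theta L$, where $\theta>0$ is a small constant. The constants below do not depend on $\theta$, although the required size of $m$ may. By Lemma 1(a), $T^*\sim L$ and $H(w^*)^2\asymp(T^*)^{-1/2}e^{-T^*}$.

Let $\Pi$ be the prior, and put $v=m^{-(q+a_1)/2}$. Since $u\asymp pA$ and $E[A^{-a_1}]<\infty$, the prior probability of $\{u\le x\}$ is $O(x^{a_1})$.

*The posterior denominator.* The set $\mathcal N=\{|\beta|\le m^{-1/2},\ p\le m^{-1/2},\ A\le1/2\}$ has prior measure at least $cv$. On it $mH(w)^2\lesssim1$.

Both $f_{w^*}/f_0$ and $\log(f_w/f_0)$ increase in $t$, and $f_0/f_w$ is bounded. Hence
$$
\int f_{w^*}\log(f_w/f_0)\ge-{\rm KL}(f_0\|f_w)\ge-CH(w)^2 .
$$
By symmetry and $|(\log f_w)''|\lesssim1+y^2$, a small shift $\zeta$ of $f_w$ changes the left side by $O(\zeta^2)$. Thus ${\rm KL}(P_{\phi^*}\|P_\phi)\lesssim\theta L$ on $\mathcal N$. By convexity, the same holds for the normalized prior mixture over $\mathcal N$. The positive part of a log-likelihood ratio has mean at most ${\rm KL}+1$. Markov's inequality therefore gives, with probability at least $1/2$,
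$$
\int e^{\ell(\phi)-\ell(\phi^*)}d\Pi\ge v\,e^{-C_2\theta L}. \tag{17}
$$

*Distant parameters.* Since $u\lesssim H(w)$, we have $\Pi(\rho\le R)\lesssim vR^{q+a_1}$ for $R^2\ge\theta L$. By Lemma 4, for a large constant $C_3$, with probability tending to one,
$$
\int_{\rho^2>C_3\theta L}(1+\rho)\,e^{\ell(\phi)-\ell(\phi^*)}d\Pi\le v\,e^{-2C_2\theta L}. \tag{18}
$$

*Parameters that retain the random effects.* Let
$$
\mathcal G=\{\rho^2\le C_3\theta L,\ w'(T^*+2)>1/12\}.
$$
On $\mathcal G$ we have $H(w)\lesssim H(w^*)$. Also $w(t)\ge w'(t-1)\gtrsim e^{-B(T^*-t)}$ for $1\le t\le T^*$, so that
$$
H(w)^2\gtrsim H(w^*)^2\int_0^{T^*-1}e^{-(2B-1)s}ds .
$$
These two bounds force $B\ge1/2+c_1$ for a constant $c_1>0$. Lemma 1(a) then gives $u\le m^{-1/2-c_1/2}$, and hence $\Pi(\mathcal G)\le vm^{-a_1c_1/3}$. The likelihood ratio has mean one, so with probability tending to one,
$$
\int_{\mathcal G}e^{\ell(\phi)-\ell(\phi^*)}d\Pi\le vm^{-a_1c_1/4}. \tag{19}
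$$

*Conclusion.* Choose $\theta<a_1c_1/(8C_2)$, and suppose that (17)–(19) hold. The posterior then concentrates on $\{\rho^2\le C_3\theta L\}\setminus\mathcal G$.

Consider an area with $D_i=1$ and $t_i\in[T^*,T^*+1]$. On the set just described, $|\tilde\mu_i(\phi)|\le|y_i|/12+o(1)$. For all $\phi$, we have $|\tilde\mu_i(\phi)|\le|y_i|+C|\beta|$. Hence (17)–(19) give $|\hat\mu_i^{\rm HB}|\le\{1/12+o(1)\}|y_i|$.

On the other hand, $w^{*\prime}(t_i)\ge1$ and $w^*\le2w^{*\prime}$, so $|\tilde\mu_i(\phi^*)|\ge|y_i|/3$. Each such area thus has squared error at least $cL$. With probability tending to one, there are at least $c\theta L$ such areas. The regret is therefore at least $c\theta L^2$. ∎

### A8. Proof of Theorem 6

Let $g_0$ be the ${\rm Po}(n\mu)$ mass function, and let $g_1$ be the negative binomial mass function of $z_i$ given a random effect.

We first choose $\mu$ in a fixed compact subinterval and an integer $k\sim L/L_2$ with $mg_0(k)=1$. This is possible by continuity in $\mu$: a unit change in $k$ changes $g_0(k)$ by a factor $O(k)$, whereas moving $\mu$ across the subinterval changes it by a factor of at least $e^{ck}$.

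Since $g_1(j+1)/g_1(j)\to n/(n+\nu)\in(0,1)$, we have $g_1(k)=m^{-o(1)}$. Choose $p=m^{-1+o(1)}$ with $mpg_1(k)=1$. Then
$$
h\{g_0,(1-p)g_0+pg_1\}^2\lesssim p^2+\sum_{j\le k}\frac{p^2g_1(j)^2}{g_0(j)}+\sum_{j>k}pg_1(j)\lesssim\frac1m .
$$
Indeed, the ratio of successive terms in the first sum tends to infinity, and its last term is $1/m$. The second sum is geometrically decreasing. Hence the two laws of $(z_j)_{j\ne i}$, under weight $0$ and under weight $p$, have total variation distance bounded away from one.

Under both laws $P(z_i=k)\ge1/m$. Given $z_i=k$, the two Bayes estimates are $\mu$ and $\mu+r(k-n\mu)/(n+\nu)$, with $r\ge1/2$. They differ by at least $ck$. Le Cam's two-point inequality, applied conditionally on $z_i=k$, shows that the two regrets in area $i$ sum to at least $ck^2/m$. Summing over $i$ completes the proof. ∎
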